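# Multiwinner Voting under Incomplete Information: A Dichotomy for Preference Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many yes/no questions must each voter answer before a committee is known, with certainty, to be proportional? For large electorates with random intervals or boxes as approval sets, the answer is known to be independent of the number $m$ of candidates. We characterise the preference domains that have this property. A domain is any family of approval regions in any space, and candidates may share a position.

Suppose that, in large electorates, justified representation (JR) for *two* seats can be guaranteed on a domain with $q$ queries per voter. We show that core stability and EJR+ for $k$ seats can then be guaranteed with $O((q+1)\log k)$ expected queries per voter. This needs no distributional assumption, only $48k^3\log^2 m$ voters. Thus every domain either admits the core with $O(\log k)$ queries per voter, or admits no bound independent of $m$ even for JR. An Erdős–Hajnal-type property separates the two cases.

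In $\mathbb R^d$ the optimal number of queries per voter is $\Theta(d\log k)$ for axis-aligned boxes and $\Theta(d\log(dk))$ for Euclidean balls. Both bounds are attained deterministically with $6k^2\log m$ voters. Arbitrary convex regions require $\Omega(m/k)$ queries per voter already in the plane. The core guarantees use the recent existence theorem of Becker, Greger and Peters.

## 1 Introduction

In approval-based multiwinner voting, $n$ voters choose $k$ out of $m$ candidates. Proportionality axioms require that sufficiently large groups obtain their share of the seats. They range from *justified representation (JR)* to *EJR+* and *core stability* [3, 8]. These axioms refer to complete ballots, which are hard to collect when there are hundreds of projects or thousands of comments to assess.

Springham, Elkind, de Keijzer and Polukarov [18] showed that spatial structure can remove this obstacle. In their model, the voters approve random intervals, drawn from a known distribution on $\sigma$ disjoint segments. Their algorithm always returns a PJR+ committee (PJR+ is a weakening of EJR+). In a large electorate it asks each voter $O(\log(\sigma k))$ queries in expectation. They proposed a $d$-dimensional model with convex approval regions, and asked for stronger axioms, for lower bounds, and for voters described by an ideal point and a radius. In a sequel [19], they obtained EJR+ for random axis-aligned boxes with $O(d\log(dk))$ expected queries per voter. They asked whether fewer queries suffice and whether other shapes can be handled.

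These results raise a general question. Which structure on the ballots allows proportionality to be certified at a cost independent of $m$, and how does the answer depend on the axiom?

**Our contributions.** We answer this question for every preference domain. All our algorithms are correct with probability 1, and all costs refer to large electorates. Let $Q_{\rm JR}(k)$ be the number of yes/no queries per voter needed for JR, when the ballots are drawn from a known distribution. Let $Q_{\rm core}(k)$ be the number needed for core stability together with EJR+, when the ballots are arbitrary members of the domain. Our main result (Theorem 2) gives
$$Q_{\rm core}(k)=O\big((1+Q_{\rm JR}(2))\log k\big),$$
with an absolute constant. Boxes show that this inequality is tight.

We deduce a dichotomy (Corollary 1). Either $Q_{\rm core}(k)=O(\log k)$, or $Q_{\rm JR}(k)=\infty$ for every $k\ge2$. The first case occurs exactly when every sparse election contains many voters who jointly reject many candidates. Questions of the form "do you approve some (or all) of these candidates?" then suffice. In particular, neither the axiom nor knowledge of the distribution affects whether the dependence on $m$ can be removed.

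We then study spatial domains (Theorems 4 and 5). The upper bounds below are deterministic, hold for every voter, give core stability and EJR+, and require $n\ge6k^2\log m$. The lower bounds hold for JR, with a known distribution and arbitrary yes/no queries.

| Approval regions | Queries per voter | Queries used by the algorithm |
|---|---|---|
| Boxes in $\mathbb R^d$ | $\Theta(d\log k)$ | the Planar queries of [19] |
| Balls in $\mathbb R^d$ | $\Theta(d\log(dk))$ | general yes/no queries |
| Semialgebraic, of fixed dimension and complexity | $O(\log k)$ | some/all queries on simple regions |
| Convex sets in $\mathbb R^2$ | $\Omega(m/k)$ | |
| A domain of VC dimension 2 | $\Omega(\log m)$ | |

Finally, we show that the point and hull queries proposed in [18] do not suffice for discs of unrestricted radii in the plane (Proposition 1).

**Outline.** Section 2 discusses earlier work and Section 3 collects background. Section 4 introduces the model and states the main theorem. Section 5 shows that cheap elicitation of JR forces structure on a domain, and Section 6 uses this structure to find core-stable committees. Section 7 treats spatial domains, and Section 8 lists open problems.

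## 2 Related Work

The closest papers are [18, 19]. From them we take the scheme of guessing a committee, validating it, and falling back on full elicitation. The gap between the Hare quota $n/k$ and a smaller quota is used to absorb errors in [19]. For boxes, we improve on [19] in the axiom and the query bound, and we need no randomness in either the ballots or the algorithm. On the other hand, for a known or smooth distribution, the electorate required in [19] grows only with $\log\log m$.

Halpern et al. [13], Brill and Peters [8] and Kehne [15] obtain proportionality from samples of voters, allowing a small probability of failure. If failure is allowed, the average number of queries per voter tends to zero as $n$ grows. Our lower bounds are thus bounds on the price of certainty. They use the product structure of transcripts, a standard tool of communication complexity that Conitzer and Sandholm [11] applied to voting rules.

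Our structural condition is a sparse form of the strong Erdős–Hajnal property, which Alon et al. [1] established for semialgebraic relations. Braverman et al. [7] introduced *containers* for halfspaces as a tool in communication protocols, and observed that projective planes have no small family of containers. Dutta, Ghosh and Moran [12] relate containers to brackets. Our geometric partition lemma is classical [10, 7], and our reweighting of candidates follows the idea of Chazelle and Welzl [9].

## 3 Preliminaries

We write $\log$ for $\log_2$. An *election* $(V,C,k,A)$ has $n$ voters $V$, $m$ candidates $C$, a committee size $2\le k<m$, and a ballot $A(v)\subseteq C$ for each voter. A *committee* is a set of $k$ candidates.

**Definition 1.** A committee $W$

- satisfies *JR* if no candidate is approved by $n/k$ or more voters who approve nobody in $W$;
- satisfies *EJR+* if there are no $c\notin W$ and $\ell\in\{1,\dots,k\}$ such that $\ell n/k$ or more voters approve $c$ and each approve fewer than $\ell$ members of $W$;
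- is *core stable* if there are no $T\subseteq C$ and nonempty $G\subseteq V$ with $|G|\ge |T|n/k$ and $|A(v)\cap T|>|A(v)\cap W|$ for all $v\in G$.

**Definition 2 (Core+ [5]).** A *payment system* for $W$ with quota $q$ consists of reserves $r_v\ge0$ and payments $p_{vc}\ge0$, for $c\in A(v)\cap W$, such that:

1. $r_v+\sum_c p_{vc}=1$, and $p_{vc}\le r_v$ for all $v,c$;
2. $\sum_v p_{vc}\le q$ for every $c\in W$;
3. $\sum_{v:\,c\in A(v)}r_v<q$ for every $c\notin W$.

A committee satisfies *core+* if it has a payment system with quota $n/k$.

**Theorem 1 (Becker, Greger and Peters [5]).** *Every election has a core+ committee, and one can be computed in polynomial time. Every core+ committee is core stable and satisfies EJR+, and hence JR.*

We also use standard facts about a set family of VC dimension at most $\nu$, where $\nu\ge1$ [6, 14].

- It has $2^{O(\nu\log(2+|P|/\nu))}$ distinct intersections with a finite set $P$.
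- The symmetric differences of pairs of its members form a family of VC dimension $O(\nu)$. The same holds for intersections of pairs.
- For every probability measure $\mu$ on a finite ground set and every $\eta\in(0,1/2]$, it has an *$\eta$-net* of size $O((\nu/\eta)\log(1/\eta))$. This is a set meeting every member of measure greater than $\eta$.

## 4 Preference Domains

**Definition 3.** A *domain* is a set $X$ together with a nonempty family $\mathcal R$ of subsets of $X$. A *candidate set* is a finite set $C$ whose members have positions in $X$, not necessarily distinct. Each voter has a region $A^*(v)\in\mathcal R$ and approves the candidates positioned in it. We write $\mathcal B(C)$ for the family of ballots that can arise in this way.

The algorithm knows the domain, $C$, $n$ and $k$.

### 4.1 Queries

A *binary query* is any yes/no question to one voter about her ballot. Queries may be adaptive. Two natural types are
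$$\mathrm{Some}(S,v)=\mathbb 1[A(v)\cap S\ne\varnothing],\qquad \mathrm{All}(S,v)=\mathbb 1[S\subseteq A(v)],$$
where $S\subseteq C$. For $|S|=1$, both are the point queries of [18]. We count answers, and do not charge for describing a question.

Fixing one region for each ballot turns questions about regions into binary queries. Our lower bounds for binary queries therefore also cover the interval, hull and Planar queries of [18, 19].

**Definition 4.** Fix a domain and $k\ge2$.

- $Q_{\rm JR}(k)$ is the infimum of all $q$ with the following property. For every $C$, every distribution $\mathcal D$ on $\mathcal B(C)$, and infinitely many $n$, there is an algorithm that knows $\mathcal D$ and always outputs a JR committee when all ballots lie in its support. It makes at most $qn$ binary queries in expectation when the ballots are drawn independently from $\mathcal D$.
- $Q_{\rm core}(k)$ is the infimum of all $q$ with the following property. For every $C$ and all sufficiently large $n$, there is an algorithm that always outputs a core+ committee. On every profile from $\mathcal B(C)$, it asks each voter at most $q$ binary queries in expectation.

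The infimum of the empty set is $\infty$. Clearly $Q_{\rm JR}(k)\le Q_{\rm core}(k)$.

### 4.2 Tame Domains

**Definition 5.** Let $0<\delta\le1/2$ and $h\ge1$. A domain is *$(\delta,h)$-tame* if the following holds for every $C$ and every distribution on $\mathcal B(C)$. If each candidate is approved with probability at most $\delta$, then some $S\subseteq C$ satisfies
$$|S|\ge|C|/4\qquad\text{and}\qquad\Pr[A\cap S=\varnothing]\ge2^{-h}.$$
A domain is *tame* if it is $(\delta,h)$-tame for some $\delta$ and $h$.

**Example 1.** Intervals are $(1/2,2)$-tame. With probability at least $1/2$, an interval misses a fixed median candidate, and then it lies to the left or to the right of this candidate. One of these two events has probability at least $1/4$. It excludes a fixed half of the candidates.

**Theorem 2.** *There is an absolute constant $K$ such that, for every domain and all $k,k_0\ge2$,*
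$$Q_{\rm core}(k)\le K\,k_0\,\big(1+Q_{\rm JR}(k_0)\big)\log(kk_0).$$
*If the right-hand side is finite, this bound is achieved whenever $n\ge48k^3\log^2m$.*

Say that a domain *contains party lists* if it has arbitrarily large candidate sets in which every singleton is a ballot.

**Corollary 1.** *If a domain is not tame, then $Q_{\rm JR}(k)=\infty$ for every $k\ge2$. If it is tame, then $Q_{\rm core}(k)=O(\log k)$, with a constant depending on the domain, and Some and All queries suffice. In the tame case, both $Q_{\rm JR}(k)$ and $Q_{\rm core}(k)$ are $\Theta(\log k)$ if the domain contains party lists. Otherwise $Q_{\rm JR}(k)=0$ for all large $k$.*

Both statements are proved at the end of Section 6.

## 5 Certifying Justified Representation

Suppose that every candidate is unpopular. Then most voters approve no winner. An algorithm that never errs must know that these voters cannot unite behind a loser, so it must confine most of their ballots to small sets. If a random ballot rarely fits into any given small set, this takes many queries.

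**Lemma 1.** *Let $\mu$ be a probability measure on $C$, let $\mathcal D$ be a distribution over ballots, and let $0<\beta\le3/4$. Suppose that*

1. *$\Pr_{A\sim\mathcal D}[c\in A]\le1/(120k)$ for every $c\in C$;*
2. *$\Pr_{A\sim\mathcal D}[A\subseteq U]\le\beta$ for every $U\subseteq C$ with $\mu(U)\le3/(2k)$.*

*Let $n\ge120k\log m$ ballots be drawn independently from $\mathcal D$. Then every algorithm that always outputs a JR committee on the support of $\mathcal D$ makes at least $\frac n{12}\log(1/\beta)$ binary queries in expectation.*

*Proof.* There are finitely many profiles, so we may fix the random bits without losing correctness or increasing the expected cost. The algorithm is then a binary decision tree. The profiles reaching a given leaf form a product $\prod_vF_v$ of sets of ballots, and the leaf is reached with probability $\prod_v\mathcal D(F_v)$. The expected depth is at least the entropy of the leaf, which is
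$$\mathbb E\sum_{v}\log\frac1{\mathcal D(F_v)}.\tag{1}$$

Let $W$ be the output at a leaf. Let $F'_v$ consist of the ballots in $F_v$ that are disjoint from $W$, and let $U_v$ be their union. No candidate $c$ belongs to $n/k$ or more of the sets $U_v$. Otherwise, giving each of these voters a ballot from $F_v'$ that contains $c$ would produce a profile that reaches this leaf and violates JR. Hence $\sum_v\mu(U_v)<n/k$. So fewer than $2n/3$ voters have $\mu(U_v)>3/(2k)$.

Let $N_c$ be the number of voters approving $c$. Then $\mathbb E\,2^{N_c}\le e^{n/(120k)}$, and Jensen's inequality gives
$$\mathbb E\max_cN_c\le\log m+\frac{n\log e}{120k}\le\frac n{48k}.$$
So in expectation at most $n/48$ voters approve a winner. Conditional on the leaf, voter $v$ approves a winner with probability $1-\mathcal D(F_v')/\mathcal D(F_v)$. Therefore, in expectation, at most $n/6$ voters have $\mathcal D(F'_v)<\frac78\mathcal D(F_v)$.

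In expectation, at least $n/6$ voters fall under neither exception. Each of them satisfies
$$\mathcal D(F_v)\le\tfrac87\,\mathcal D(F'_v)\le\tfrac87\beta\le\sqrt\beta,$$
because $\sqrt{3/4}<7/8$. Substituting in (1) proves the lemma. ∎

**Lemma 2.** *If $Q_{\rm JR}(k_0)<\infty$, the domain is $(\delta,h)$-tame for $\delta=1/(120k_0)$ and $h=\max\{1,12\,Q_{\rm JR}(k_0)\}$.*

*Proof.* Take a candidate set $C$ and a distribution under which each candidate is approved with probability at most $\delta$. If $m\le k_0$, then $S=C$ is missed with probability at least $119/120$.

Now let $m>k_0$, and suppose that no set $S$ is as required by Definition 5. Then there is $\beta$ with $0<\beta<2^{-h}$ such that $\Pr[A\cap S=\varnothing]\le\beta$ whenever $|S|\ge m/4$. Since $3/(2k_0)\le3/4$, Lemma 1 applies with $\mu$ uniform. It gives $Q_{\rm JR}(k_0)>h/12$, a contradiction. ∎

**Lemma 3.** *Suppose that some candidate set splits into $s\ge1$ blocks of size $120k$, and that every set with exactly one candidate from each block is a ballot. Then $Q_{\rm JR}(k)\ge\frac s{12}\log(2k/3)$.*

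*Proof.* Choose one candidate from each block, uniformly and independently, and let $\mu$ be uniform. By the AM–GM inequality, $\Pr[A\subseteq U]\le\mu(U)^s$. Apply Lemma 1 with $\beta=(3/(2k))^s$. ∎

## 6 Finding Core+ Committees for Tame Domains

We now prove the converse of Lemma 2, for the strongest of our axioms.

**Theorem 3.** *On a $(\delta,h)$-tame domain, Algorithm 1 always outputs a core+ committee. If $n\ge48k^3\log^2m$, then on every profile it asks each voter $O\big((h/\delta)\log(k/\delta)\big)$ binary queries in expectation. Alternatively, it can be run with $O\big((2^h+h/\delta)\log(k/\delta)\big)$ expected Some and All queries per voter.*

The algorithm obtains from each voter a superset of her ballot, whose surplus is small with respect to weights on the candidates. Occasional audits raise the weights of candidates that are wrongly included. As a result, *no* candidate is wrongly included for many voters. The algorithm then computes a committee from the supersets, using a reduced quota, and validates it.

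### 6.1 Committees That Tolerate Errors

**Lemma 4.** *Given any profile $B$, one can compute in polynomial time a committee $W(B)=W$ with the following property. Let $A$ be a profile such that, for each $c\notin W$, at most $n/(3k^2)$ voters satisfy*
$$B(v)\cap W\not\subseteq A(v)\qquad\text{or}\qquad c\in A(v)\setminus B(v).\tag{2}$$
*Then $W$ satisfies core+ for $A$.*

*Proof.* Form two disjoint copies of the voters and candidates of $B$, and apply Theorem 1 with $2k+1$ seats. The quota is $q=2n/(2k+1)$. One copy receives at most $k$ seats. Extend its winners arbitrarily to a committee $W$, with zero payments to the added members. Then $W$ has a payment system for $B$ with quota $q$.

We turn it into a payment system for $A$. A voter with $B(v)\cap W\not\subseteq A(v)$ pays nothing and has reserve 1. Every other voter keeps her reserve and her payments, and pays nothing to other winners. Conditions 1 and 2 of Definition 2 hold with quota $n/k$.

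Fix $c\notin W$. A supporter of $c$ in $A$ who does not satisfy (2) also supports $c$ in $B$, and her reserve is unchanged. So the supporters of $c$ hold a total reserve of less than
$$q+\frac n{3k^2}\le q+\frac n{k(2k+1)}=\frac nk.\qquad∎$$

**Remark.** With EJR+ in place of core+, our results do not depend on [5]. Apply any polynomial-time EJR+ rule [8] to the doubled election. Deleting the voters that satisfy (2) turns a violation for $A$ at quota $n/k$ into a violation for $B$ at quota $q$.

### 6.2 Eliciting a Superset of a Ballot

Fix a $(\delta,h)$-tame domain and put $\nu=\lceil4h/\delta\rceil$. Following [18], to *resolve* $v$ on $P\subseteq C$ is to determine $A(v)\cap P$.

**Lemma 5.** *The family $\mathcal B(C)$ has VC dimension at most $\nu$. A voter can be resolved on $P$ with $O(\nu\log(2+|P|/\nu))$ Some and All queries.*

*Proof.* Suppose that $s$ candidates are shattered. Take them as the candidate set, and let each be approved independently with probability $\delta$. Tameness gives $2^{-h}\le(1-\delta)^{s/4}\le2^{-\delta s/4}$, so $s\le\nu$. An unknown member of a known family of $N$ sets can be identified with $O(\log N)$ Some and All queries (Appendix A). The bound on the number of intersections with $P$ completes the proof. ∎

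For positive integer weights $w$ on $C$, write $\mu_w(S)=w(S)/w(C)$.

**Lemma 6.** *Given $w$ and $\varepsilon\in(0,1/2]$, a randomised procedure $\mathrm{contain}(v,w,\varepsilon)$ returns a set $U$ that always contains $A(v)$ and satisfies $\mathbb E\,\mu_w(U\setminus A(v))\le\varepsilon$. It uses $O(\nu\log(1/(\varepsilon\delta)))$ binary queries, or $O((\nu+2^h)\log(1/(\varepsilon\delta)))$ Some and All queries.*

Tameness only speaks about sparse elections. We therefore first find a rough approximation of the ballot, outside of which the ballot is sparse. We then use tameness repeatedly to certify that most of the remaining candidates are rejected.

*Proof.* Write $\mu=\mu_w$. For nonempty $Y\subseteq C$, call a ballot $B$ *light on $Y$* if $\mu(B\cap Y)\le\frac\delta2\mu(Y)$.

*Claim.* There is a distribution $\lambda_Y$ over sets $S\subseteq Y$ with $\mu(S)\ge\mu(Y)/8$ such that every ballot that is light on $Y$ misses $S$ with probability at least $2^{-h}$.

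The claim is trivial if no ballot is light. Otherwise, by the minimax theorem, it suffices to find one suitable $S$ for each distribution over light ballots. Fix such a distribution. Let $Y'$ consist of the candidates of $Y$ that are approved with probability at most $\delta$. By Markov's inequality, $\mu(Y')\ge\mu(Y)/2$.

Form a new candidate set with $w(c)$ copies of each $c\in Y'$, all at the position of $c$. Tameness provides at least a quarter of these copies that are jointly missed with probability at least $2^{-h}$. Let $S$ consist of the candidates with at least one chosen copy. Then $\mu(S)\ge\mu(Y')/4$, which proves the claim.

*The procedure.* Put $\eta=\varepsilon\delta/6$. Let $P$ be an $\eta$-net for the symmetric differences of pairs of ballots, of size $O((\nu/\eta)\log(1/\eta))$. Resolve $v$ on $P$, using $O(\nu\log(1/\eta))$ queries. Choose $R\in\mathcal B(C)$ that agrees with $A(v)$ on $P$. Then $\mu(R\,\triangle\,A(v))\le\eta$.

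Set $Y=C\setminus R$ and perform $T=\lceil16\ln(2/\varepsilon)\rceil$ rounds, stopping early if $Y$ is empty. In each round, draw $\lceil2^h\rceil$ independent sets from $\lambda_Y$. If $A(v)$ misses one of them, delete the first such set from $Y$. A round takes $\lceil2^h\rceil$ Some queries. It can also be done with $O(h)$ binary queries, by asking for the bits of the index of that set, with index 0 meaning that there is none. Finally, return $U=R\cup Y$.

*Analysis.* Only rejected candidates are deleted, so $A(v)\subseteq U$. Throughout, $\mu(A(v)\cap Y)\le\eta$. Hence $A(v)$ is light on $Y$ whenever $\mu(Y)>2\eta/\delta=\varepsilon/3$. In that case a round deletes at least an eighth of the measure of $Y$ with probability at least $1-1/e>1/2$.

Thus each round multiplies the expectation of $\max\{0,\mu(Y)-\varepsilon/3\}$ by at most $15/16$. It follows that
$$\mathbb E\,\mu(U\setminus A(v))\le\eta+\varepsilon/3+(15/16)^T\le\varepsilon.\qquad∎$$

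### 6.3 The Algorithm

> **Algorithm 1: Finding a core+ committee**
>
> 1. Set $\varepsilon=1/(12k^3)$, $\rho=1/\log m$, and $w(c)=1$ for all $c\in C$.
> 2. For each voter $v$ in turn:
>    - set $U(v)=\mathrm{contain}(v,w,\varepsilon)$;
>    - independently with probability $\rho$, *audit* $v$: resolve her on $C$ and double $w(c)$ for every $c\in U(v)\setminus A(v)$.
> 3. Compute $W=W(U)$ by Lemma 4, and resolve every voter on $W$.
> 4. If at most $n/(3k^2)$ voters have $U(v)\cap W\not\subseteq A(v)$, output $W$.
> 5. Otherwise, resolve every voter on $C$ and output a core+ committee.

Let $e_c$ be the number of voters with $c\in U(v)\setminus A(v)$. Although the algorithm sees only a small fraction of these errors, it controls all of them.

**Lemma 7.** $\Pr[\max_ce_c\ge4\varepsilon n]\le m\,e^{-\rho\varepsilon n/2}$.

*Proof.* By Lemma 6, processing one voter multiplies $w(C)$ by at most $1+\rho\varepsilon$ in conditional expectation. So the final weights satisfy $\mathbb E\sum_cw(c)\le me^{\rho\varepsilon n}$.

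For each $c$, consider
$$Z_c=\frac{(1-\rho/2)^{-e_c}}{w(c)},$$
with $e_c$ and $w(c)$ evaluated after each voter. This quantity changes only when $c\in U(v)\setminus A(v)$. In that case the audit multiplies $1/w(c)$ by a factor of mean $1-\rho/2$, while $e_c$ increases by one. So $Z_c$ is a martingale with mean 1. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_ce^{\rho e_c/4}\le\mathbb E\sum_c\sqrt{Z_c\,w(c)}\le\sqrt{m\cdot me^{\rho\varepsilon n}}=me^{\rho\varepsilon n/2}.$$
If some $e_c\ge4\varepsilon n$, the sum on the left is at least $e^{\rho\varepsilon n}$. Markov's inequality completes the proof. ∎

*Proof of Theorem 3.* Since $A(v)\subseteq U(v)$, the second alternative in (2) never occurs for $B=U$. By Lemma 4, a committee output in Step 4 satisfies core+. So does one output in Step 5.

If every $e_c$ is below $4\varepsilon n=n/(3k^3)$, then at most $\sum_{c\in W}e_c\le n/(3k^2)$ voters are counted in Step 4. For $n\ge48k^3\log^2m$ we have $\rho\varepsilon n/2\ge2\ln m$. By Lemma 7, Step 5 is therefore reached with probability at most $1/m$.

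Each voter takes part in one call to contain, and answers $O(\nu\log k)$ queries in Step 3. The audit and Step 5 add $(\rho+1/m)\cdot O(\nu\log m)=O(\nu)$ queries in expectation. Lemma 6 now gives both bounds. ∎

*Proof of Theorem 2.* Apply Theorem 3 with the parameters given by Lemma 2. ∎

*Proof of Corollary 1.* The first assertion is Lemma 2 and the second is Theorem 3. If the domain contains party lists, Lemma 3 with $s=1$ gives $Q_{\rm JR}(k)=\Omega(\log k)$.

Otherwise there is $M$ such that no set of $M$ or more candidates has all its singletons as ballots. Given $C$, take an inclusion-minimal set $W$ meeting every nonempty ballot in $\mathcal B(C)$. By minimality, each member of $W$ is the only member of $W$ on some ballot. Hence $|W|<M$. For $k\ge M$, any committee containing $W$ satisfies JR, and no query is needed. ∎

## 7 Spatial Domains

For spatial domains we can dispense with randomness and determine the dependence on the dimension.

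A *Planar query* [19] specifies a candidate $c$ and an axis $i$. It asks whether $A^*(v)\subseteq\{x:x_i<c_i\}$, or whether $A^*(v)\subseteq\{x:x_i>c_i\}$. A region in $\mathbb R^d$ is *$(s,\Delta)$-semialgebraic* if it is a Boolean combination of $s$ sets $\{f\ge0\}$, where each $f$ is a polynomial of degree at most $\Delta$. Examples are ellipsoids, and polytopes with at most $s$ facets.

### 7.1 Deterministic Algorithms

**Theorem 4.** *Let $n\ge6k^2\log m$. A deterministic algorithm finds a core+ committee in a single pass over the voters, asking every voter at most:*

- *(a) $O(d\log k)$ Planar queries, if the regions are closed axis-aligned boxes in $\mathbb R^d$;*
- *(b) $O(d\log(dk))$ binary queries, if the regions are closed Euclidean balls in $\mathbb R^d$;*
- *(c) $O(\log k)$ Some and All queries, if the regions are $(s,\Delta)$-semialgebraic for fixed $d,s,\Delta$. Each queried set is defined by $O(1)$ polynomial inequalities, and the constants depend on $d,s,\Delta$.*

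*In case (a) the algorithm runs in polynomial time.*

In these domains we can elicit a *bracket*: sets $L\subseteq A(v)\subseteq U$ with $\mu_w(U\setminus L)\le\varepsilon$. All possible errors are then visible, so audits are unnecessary.

For (b) and (c) we need a partition lemma, proved in Appendix B. Given vectors $a_c\in\mathbb R^D$, say that $c$ *crosses* a simplex if $\langle a_c,\cdot\rangle$ is positive at one vertex and negative at another. If $c$ does not cross it, the sign of $\langle a_c,\cdot\rangle$ is constant on the relative interior of the simplex.

**Lemma 8.** *For every probability measure $\mu$ on $C$ and every $\varepsilon\in(0,1/2]$, the cube $[-1,1]^D$ can be partitioned into $(D/\varepsilon)^{O(D)}$ relatively open simplices, each crossed by candidates of total measure at most $\varepsilon$.*

*Proof of Theorem 4.* Put $\varepsilon=1/(9k^2)$ and start with unit weights. For each voter in turn, elicit a bracket $(L(v),U(v))$ and double the weights in $U(v)\setminus L(v)$. The final total weight is at most $m(1+\varepsilon)^n$. So each candidate lies in $U(v)\setminus L(v)$ for at most
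$$\log m+\tfrac32\varepsilon n\le\frac n{3k^2}$$
voters. Since $L(v)\subseteq A(v)$, Lemma 4 shows that $W(L)$ satisfies core+. It remains to elicit a bracket with respect to $\mu=\mu_w$.

*(a) Boxes.* A candidate is rejected exactly when one of the $2d$ sides of the box excludes it. A Planar query tests one side against one candidate. Start with $Y=C$, put $\eta=\varepsilon/(2d)$, and process the sides in turn.

For the current side, sort $Y$ by the relevant coordinate so that the excluded candidates form a prefix. Cut this order into blocks, closing a block as soon as its measure reaches $\eta$. Let $j$ be the number of blocks whose last candidate is excluded. Doubling followed by binary search finds $j$ with $O(\log(j+2))$ queries.

Discard the first $j$ blocks, all of whose members are rejected. If there is a next block, set aside all its members except the last; their measure is below $\eta$. Remove the discarded and set-aside candidates from $Y$. The current side excludes no remaining candidate.

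At the end, let $L=Y$, and let $U$ consist of $L$ and the set-aside candidates. This is a bracket. Let $j_1,\dots,j_{2d}$ be the values found. The discarded blocks are disjoint, and all but at most one per side have measure at least $\eta$. Hence $\sum_t j_t\le2d+2d/\varepsilon$. By concavity,
$$\sum_t\log(j_t+2)\le2d\log(3+1/\varepsilon)=O(d\log k).$$
All steps take polynomial time.

*(b) Balls.* Let $a_c=(c,\|c\|^2,1)\in\mathbb R^{d+2}$. The ball with centre $x$ and radius $r$ contains $c$ exactly when $\langle a_c,y\rangle\ge0$, where $y=(2x,-1,r^2-\|x\|^2)$. Scale $y$ into the cube. The voter identifies the simplex of Lemma 8 that contains $y$, using $O(d\log(d/\varepsilon))$ binary queries. This determines her opinion on every candidate that does not cross that simplex.

*(c) Semialgebraic regions.* Let $a_x$ be the vector of monomials of degree at most $\Delta$ evaluated at $x$, and let $D$ be its length. A region is described by $s$ coefficient vectors in $[-1,1]^D$ and a Boolean function of $s$ variables.

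Let $Y$ be the set of candidates on which the voter's opinion is still unknown. Apply Lemma 8 to $\mu$ conditioned on $Y$, with error $1/(2s)$. A *guess* consists of $s$ simplices and a Boolean function. There are $O(1)$ guesses.

A guess predicts approval or rejection at each point that crosses none of its simplices. Let $\Gamma_1$ and $\Gamma_0$ be the two resulting regions. Each is defined by $O(sD)$ polynomial inequalities, and together they cover at least half the measure of $Y$.

For every guess, ask $\mathrm{All}(C\cap\Gamma_1,v)$ and $\mathrm{Some}(C\cap\Gamma_0,v)$. At least one guess, the true one, receives the answers yes and no. Any guess with these answers determines the voter's opinion on $C\cap(\Gamma_0\cup\Gamma_1)$. So $O(1)$ queries halve $\mu(Y)$, and $\lceil\log(1/\varepsilon)\rceil$ repetitions yield a bracket. ∎

### 7.2 Lower Bounds

**Theorem 5.** *Let $d\ge1$ and $k\ge2$. The following hold with absolute constants.*

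- *(a) For boxes in $\mathbb R^d$, $Q_{\rm JR}(k)=\Omega(d\log k)$.*
- *(b) For balls in $\mathbb R^d$, $Q_{\rm JR}(k)=\Omega(d\log(dk))$.*
- *(c) For convex sets in $\mathbb R^2$ and every $m\ge480k$, there is a distribution on which JR requires $\Omega(m/k)$ expected queries per voter, whenever $n\ge120k\log m$.*
- *(d) There is a domain of VC dimension 2 on which, for infinitely many $m$ and all $n\ge120k\log m$, JR requires $\Omega(\log m)$ expected queries per voter.*

*Proof.* (a) For $d=1$, apply Lemma 3 with $s=1$. For $d\ge2$, put $s=\lfloor d/2\rfloor$ and $M=120k$. Give the $i$-th candidate of block $j$ the values $(i,M+1-i)$ in coordinates $2j-1,2j$, and zero elsewhere. The box $\prod_j[0,i_j]\times[0,M+1-i_j]$ contains exactly candidate $i_j$ from each block $j$. Lemma 3 applies.

(b) The case $d=1$ is the same as in (a). For $d\ge2$, place block $j$ on the unit circle in coordinates $2j-1,2j$. Choose one candidate per block and let $x$ be their sum. Then $\|x-c\|^2=s+1-2\langle x,c\rangle$, which equals $s-1$ for the chosen candidates and is larger for all others. So the chosen set is a ballot, and Lemma 3 gives $\Omega(d\log k)$.

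This suffices if $k>d$ or $d$ is bounded. For large $d$ and $k\le d$, Appendix C gives $\Omega(d\log d)$, using random caps on a sphere.

(c) Place the candidates on a circle, so that every subset is a ballot. Let each candidate be approved independently with probability $1/(120k)$. A set of at least $m/4$ candidates is missed with probability at most $\beta=e^{-m/(480k)}$. Apply Lemma 1 with $\mu$ uniform.

(d) Take the disjoint union of the planes $\mathbb F_r^2$ over all primes $r$, with the lines $y=ax+b$ as regions. Two lines share at most one point, so the VC dimension is 2. For $r\ge120k$, let $C=\mathbb F_r^2$ and choose a line uniformly. Each candidate is approved with probability $1/r$.

The values of the line at distinct $x$ are pairwise independent. So, for $|S|\ge m/4$, the count $|A\cap S|$ has mean at least $r/4$ and variance at most its mean. By Chebyshev's inequality, $\Pr[A\cap S=\varnothing]\le4/r$. Apply Lemma 1 with $\mu$ uniform and $\beta=4/r$. ∎

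For boxes we now have $Q_{\rm JR}(2)=\Theta(d)$ and $Q_{\rm core}(k)=\Theta(d\log k)$. Thus Theorem 2 with $k_0=2$ is tight up to a constant factor. Part (c) shows that the convex model of [18] admits no general bound independent of $m$, whatever binary queries are allowed.

### 7.3 Hull Queries

The $d$-dimensional model of [18] uses point queries and *hull queries*. A hull query asks whether $A^*(v)$ lies in a given convex polytope. The next result, proved in Appendix D, explains why Theorem 4 uses other queries for balls. The construction uses radii of very different magnitudes.

**Proposition 1.** *Let $k=2$ and $m\ge40$. There are $m$ candidates in the plane and a distribution over discs with the following property. Every algorithm that always finds a JR committee, using only point queries and queries "$A^*(v)\subseteq H$?" for convex sets $H$, makes $\Omega(nm)$ queries in expectation.*

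## 8 Conclusion and Future Work

In large electorates, a single combinatorial property decides whether proportionality can be certified at a cost per voter independent of the number of candidates. When it holds, the core costs at most a logarithmic factor more than JR for two seats, up to an additive $O(\log k)$.

Several questions remain. Algorithm 1 is randomised, and we do not know whether every tame domain admits a deterministic algorithm with $O(\log k)$ queries per voter. We also make no claim about its running time. For balls, the tight bound uses general binary queries, whereas our bound for Some and All queries grows rapidly with $d$. It would be useful to attain $O(d\log(dk))$ with questions that are easy to answer. Finally, we have not determined the smallest electorate for which these bounds hold.

# Appendix

## A Identifying a Set with Some and All Queries

This is a halving argument in the style of [2]. Suppose that $g\ge2$ subsets of $P$ are consistent with the answers so far. We find a query for which either answer eliminates at least $g/4$ of them.

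If some candidate lies in between $g/4$ and $3g/4$ of the sets, ask about that candidate. Otherwise, partition $P$ into $P_0$, the candidates in fewer than $g/4$ sets, and $P_1$, the candidates in more than $3g/4$ sets. Every consistent set other than $P_1$ meets $P_0$ or omits a member of $P_1$. So one of these two alternatives holds for at least $(g-1)/2\ge g/4$ sets.

In the first case, take an inclusion-minimal $S\subseteq P_0$ that meets at least $g/4$ sets. By minimality and the definition of $P_0$, it meets fewer than $g/2$ sets. Ask $\mathrm{Some}(S,v)$. In the second case, apply the same argument to the complements of the sets, and ask $\mathrm{All}(S,v)$ for the resulting $S\subseteq P_1$.

Hence $O(\log N)$ queries identify one of $N$ sets. ∎

## B Proof of Lemma 8

Call a set of the form $\{c:\langle a_c,y\rangle>0>\langle a_c,y'\rangle\}$ a *wedge*. Wedges have VC dimension $O(D)$. They therefore have an $\varepsilon/(D+1)^2$-net $P\subseteq C$ of size $(D/\varepsilon)^{O(1)}$.

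The hyperplanes $a_c^\perp$, for $c\in P$ with $a_c\ne0$, cut the cube into at most $(|P|+1)^D$ full-dimensional polytopes. Take the barycentric subdivision of this complex. Every face has at most $|P|+2D$ facets, so each polytope yields at most $(|P|+2D)^D$ full-dimensional simplices. Each of these has fewer than $2^{D+1}$ nonempty faces. The relative interiors of all simplices of the subdivision partition the cube, and there are $(D/\varepsilon)^{O(D)}$ of them.

Each simplex lies in one of the closed polytopes, so no member of $P$ crosses it. The candidates that do cross it form a union of at most $(D+1)^2$ wedges, one for each ordered pair of vertices. Each of these wedges misses $P$, and hence has measure at most $\varepsilon/(D+1)^2$. ∎

## C The Lower Bound for Balls in High Dimension

Let $\omega$ be the uniform probability measure on the unit sphere in $\mathbb R^d$, and let $\mathbb B$ be the unit ball. We use three standard inequalities.

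- For a unit vector $c$ and $0<\tau<1$, we have $\omega\{x:\langle x,c\rangle\ge\tau\}\le e^{-d\tau^2/2}$ [4].
- A 1-Lipschitz function on the sphere has variance at most $1/(d-1)$ [16].
- A nonempty compact convex set $H$, with support function $f(y)=\max_{x\in H}\langle x,y\rangle$, satisfies $\operatorname{vol}H/\operatorname{vol}\mathbb B\le(\int f\,d\omega)^d$. This is Urysohn's inequality [17].

Let $2\le k\le d$ and $\tau=\sqrt{2\ln(120k)/d}$. For all $d$ larger than an absolute constant,
$$2/\sqrt{d-1}\le\tau\qquad\text{and}\qquad3\tau\le d^{-1/4}.$$

Choose a finite set $C$ of more than $k$ points on the sphere such that every point of the sphere is within distance $\tau$ of $C$. Assign each point of the sphere to a nearest candidate, and let $\mu$ be the image of $\omega$ under this assignment.

A voter draws $x\sim\omega$ and approves $A_x=\{c:\langle x,c\rangle\ge\tau\}$. This is the ballot of the ball with centre $x$ and radius $\sqrt{2-2\tau}$. Each candidate is approved with probability at most $1/(120k)$.

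Fix $U\subseteq C$ with $\mu(U)\le3/4$, and let $Z=\{x:A_x\subseteq U\}$. Let $H$ be the closed convex hull of $Z\cup\{0\}$, and let $f$ be its support function. If $y$ is assigned to a candidate $c\notin U$, then every $x\in Z$ satisfies
$$\langle x,y\rangle\le\langle x,c\rangle+\|y-c\|\le2\tau.$$
So $f\le2\tau$ on a set of measure at least $1/4$.

Since $H\subseteq\mathbb B$, the function $f$ is 1-Lipschitz. The variance bound then gives
$$\int f\,d\omega\le2\tau+\frac2{\sqrt{d-1}}\le3\tau.$$
The set $H$ contains the segment from the origin to each point of $Z$. Therefore
$$\Pr[A_x\subseteq U]=\omega(Z)\le\frac{\operatorname{vol}H}{\operatorname{vol}\mathbb B}\le(3\tau)^d\le d^{-d/4}.$$
Lemma 1 yields $Q_{\rm JR}(k)\ge\frac1{48}d\log d$. ∎

## D Proof of Proposition 1

Place $c_1,\dots,c_m$ at equal spacing on the unit circle. Put $q=\lfloor m/20\rfloor$ and $T=20\cdot2^q$. Choose radii $0<r_1<\dots<r_T$ such that, for $i\ge2$,
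$$r_i-(1+r_i)\cos(\pi/m)\ge1+2r_{i-1}.$$
Let $D_{ij}$ be the closed disc with centre $(1+r_i)c_j$ and radius $r_i$. We call $i$ its *scale*. The only candidate in $D_{ij}$ is $c_j$. Each voter draws $(i,j)$ uniformly. The construction can be rescaled to fit into any square.

*Each query has at most one exceptional scale.* Suppose that a convex set $H$ contains two discs of scale $i$. Then it contains their average, a disc of radius $r_i$ whose centre has norm at most $(1+r_i)\cos(\pi/m)$. By the choice of radii, $H$ contains all discs of smaller scales.

Call the largest scale at which $H$ contains two discs *exceptional* for $H$. At every other scale, the query "$A^*(v)\subseteq H$?" has the same answer for all but at most one of the $m$ discs. A point query has this property at every scale.

*Few queries reveal little.* Fix a voter $v$, the random bits of the algorithm, and the discs of all other voters. The queries to $v$ then form a decision tree. Its first $q$ levels contain fewer than $2^q$ queries. So with probability at least $19/20$, the scale of $v$ is exceptional for none of them.

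At such a scale, follow the majority answers for $q$ steps, or until a leaf is reached. At least $m-q$ discs follow this path. The disc of $v$ is one of them with probability at least $19/20$.

Call $v$ *open* if at least $m-q$ singleton ballots are consistent with her answers when the algorithm stops. We have shown that, with probability at least $(19/20)^2>9/10$, voter $v$ is open or answers at least $q$ queries.

*Few voters are open.* For each open voter, at least $m-q-2\ge9m/10$ of her consistent singletons lie outside the output committee. Since the algorithm never errs, each losing candidate is a consistent singleton for fewer than $n/2$ voters. So fewer than $5n/9$ voters are open.

In expectation, therefore, at least $(9/10-5/9)n>n/3$ voters answer at least $q$ queries each. ∎
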